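# Minimizing States and Then Delay in Belief Network Decomposition Is $P^{NP}$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wen proposed to decompose a belief network by minimizing first the total number of states and then the propagation delay. We determine the complexity of both steps for binary variables. Computing the minimum total number of states is $FP^{NP}$-complete, and deciding whether it can be attained within a given delay is $P^{NP}$-complete, even when every node has at most two parents. For $N$-node networks with no bound on the number of parents we obtain quantitative bounds. Under the Exponential Time Hypothesis, a polynomial-time algorithm needs $\Theta(N)$ yes/no oracle questions to find the minimum, whereas $O(\log N)$ suffice for minimum fill-in and minimum clique size. Approximating the optimum delay within $N^{1-\varepsilon}$ is NP-hard even when a decomposition with the fewest states is supplied.

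## 1 Introduction

Exact reasoning in a belief network usually starts by triangulating its moral graph and arranging the maximal cliques in a tree. The work depends on the sizes of the clique tables. The parallel time also depends on how many cliques a message must cross.

Take a chain of 23 binary variables. Its 22 cliques have $22\times 2^2=88$ states and form 22 levels. Merging them in pairs gives $11\times2^3=88$ states and only 11 levels. An example of this kind led Wen (1990) to a two-step criterion: find the Minimum Total Number of States (MTNS), and among the decompositions that attain it, minimize the delay. Wen stated that the first step is NP-hard, like the optimization of the older criteria. Three questions remain:

- Is the new criterion only as hard as the older ones, or is it harder?
- Is the second step easy once the first has been done?
- Can extra edges that cost no states reduce the delay by more than a factor of two?

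The closest earlier results are the following.

1. Minimum fill-in (Yannakakis, 1981) and minimum clique size, or treewidth (Arnborg et al., 1987), are NP-complete. Li et al. (2019) adapt these reductions, and Wen's, to moral graphs. Wen argues only one direction of that reduction, and we do not rely on it.

2. Bonnet (2025) proves that treewidth is hard to approximate and needs exponential time under the Exponential Time Hypothesis (ETH); see also (Bonnet, 2026). These bounds carry over to the total number of states. They concern its order of magnitude, which $O(\log N)$ questions to an NP oracle determine. We borrow a key idea from the 2025 proof: if a graph is covered by three cliques, some clique of any triangulation meets every edge between them.

3. Krentel (1988) separates optimization problems by the number of NP questions they need. His hardest problems, such as the travelling salesman problem, contain binary weights or a lexicographic order. Our input is an unweighted graph.

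4. Blair and Peyton (1994) find a clique tree of minimum diameter efficiently when the triangulation is fixed. Bartels and Bilmes (2006) show that some minimal triangulation has the fewest states.

In this paper we answer the three questions. The main tool is a graph whose minimum total number of states is given by an exact formula, with binary digits that spell out an optimal solution of a satisfiability problem (Section 4). It raises the known NP-hardness to completeness for $FP^{NP}$ and $P^{NP}$, and shows that the second step is hard on its own (Sections 5 and 6). The factor of two turns out to be the limit (Section 3).

## 2 Belief Networks and Decompositions

All variables are binary. Only the structure of a network is part of the input.

**Definition 2.1:**

1. A *belief network* is a directed acyclic graph. Its *moral graph* joins each node to its parents and joins every two parents of a common child.
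2. A network has *two layers* if every node that has parents has no children.
3. A *triangulation* of a graph $G$ is a chordal supergraph on the same nodes.
4. A *junction tree* of a chordal graph is a tree on its maximal cliques in which the cliques containing any given node form a subtree.

**Definition 2.2:** Let $H$ be chordal.

1. Its *total number of states* is $s(H)=\sum_C 2^{|C|}$, summed over the maximal cliques.
2. Its *delay* $d(H)$ is the number of cliques on a longest path of a junction tree, minimized over junction trees. This agrees with the counts in Wen's examples.
3. $S(G)$ is the minimum of $s(H)$ over the triangulations of $G$. Those attaining it are *MTNS triangulations*.
4. $D(G)$ is the minimum of $d(H)$ over the MTNS triangulations of $G$.

For a network, $S$ and $D$ refer to the moral graph, and $N$ is the number of nodes.

$P^{NP}$ and $FP^{NP}$ are the decision problems and the functions computable in polynomial time with an NP oracle. $P^{NP[\log]}$ allows only logarithmically many questions. A function $g\in FP^{NP}$ is *complete* if every function in $FP^{NP}$ can be computed in polynomial time with one evaluation of $g$.

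## 3 Basic Techniques

We use three standard facts about a chordal graph $H$ (Gavril, 1974; Rose et al., 1976).

- **F1.** $H$ has a junction tree, and has no more maximal cliques than nodes. The cliques meeting a connected set form a subtree, and pairwise intersecting subtrees share a clique.
- **F2.** For any clique $Q$, there is an ordering of the nodes, ending with $Q$, in which the later neighbors of each node form a clique.
- **F3.** If $H_0$ is a proper chordal subgraph on the same nodes, then $H-e$ is chordal for some edge $e$ of $H$ not in $H_0$.

### 3.1 Edges That Cost No States

The first assertion below is essentially due to Bartels and Bilmes (2006).

**Theorem 3.1:** Let $H_0\subseteq H$ be chordal graphs on the same nodes. Then $s(H_0)\le s(H)$. If equality holds, then $d(H_0)\le 2d(H)$.

**Proof:** By F3 we can pass from $H$ to $H_0$ through chordal graphs, deleting one edge at a time. When $uv$ is deleted, the common neighbors of $u$ and $v$ form a clique, since otherwise a chordless 4-cycle appears. So $uv$ lies in exactly one maximal clique $C$. The deletion replaces $C$ by those of the *halves* $C-u$ and $C-v$ that are maximal. Hence $s$ does not increase, and it is unchanged only if both halves are maximal.

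Suppose $s$ is unchanged at every step. Start with an optimal junction tree of $H$, and at each step replace $C$ by its two halves, joined by an edge. No neighbor of $C$ contains both $u$ and $v$, so its intersection with $C$ lies in one half. Attaching it to that half preserves the junction tree property.

No half is ever split again. Otherwise consider the first such split, say of $C-u$, while $C-v$ is still present. The deleted edge does not lie in $C-v$, so one of its ends is $v$. Then one new half is $C-u-v$, which is not maximal, a contradiction.

Each original clique therefore becomes at most two, and the number of cliques on a longest path at most doubles. □

The chain in Section 1 attains the factor of two.

### 3.2 From Graphs to Networks

**Lemma 3.2:** Let $Q_1,\dots,Q_q$ be non-maximal cliques of $G$ that cover its edges. Form a two-layer network whose roots are the nodes of $G$, with one child for each parent set $Q_l$. Its moral graph $G^+$ satisfies

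$$S(G^+)=S(G)+\sum_l 2^{|Q_l|+1},\qquad D(G)/2\le D(G^+)\le D(G)+2.$$

**Proof:** Adding the children to a triangulation $H$ of $G$ gives a triangulation $H^+$ of $G^+$. Its maximal cliques are those of $H$, together with one of size $|Q_l|+1$ for each $l$. Conversely, any triangulation $H'$ of $G^+$ contains $H^+$, where $H$ is the restriction of $H'$ to the roots. Theorem 3.1 gives the formula for $S$.

The new cliques can be attached as leaves, so $d(H^+)\le d(H)+2$. Also $d(H)\le d(H^+)$: delete the children from a junction tree of $H^+$, and repeatedly contract a tree edge if one of its sets contains the other. Finally, if $H'$ is an MTNS triangulation, so are $H^+$ and $H$. Theorem 3.1 then gives $d(H')\ge d(H^+)/2\ge D(G)/2$. □

We apply the lemma to graphs in which every edge lies in a triangle, in two ways.

- Take the edges as the $Q_l$. Every node then has at most two parents.
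- Take any cover of the edges by $q$ cliques. Replace each clique with three or more nodes by three subcliques, each omitting a different node. This uses at most $3q$ children.

## 4 An Exact Formula for the Total Number of States

Let $\varphi$ be an instance of not-all-equal satisfiability, with variables $x_1,\dots,x_n$ and $m\ge1$ clauses. A clause is a triple $c=(c_0,c_1,c_2)$ of literals, with repetitions allowed. A *solution* gives each clause both a true and a false literal. We require that $x_j$ occurs $o_j\le4$ times.

Positions are read modulo 3. Under a solution, each clause has exactly one position $p=p(c)$ with $c_p$ true and $c_{p+1}$ false. A violated clause has no such position.

Let $w$ give each literal a *penalty* of 0 or 1. Put

$$k=n+m,\qquad a=2n+3m,\qquad M=6k+5.$$

Give $x_j$ the *index* $j$, and give the clauses the indices $n+1,\dots,k$.

**Definition 4.1:** The graph $\Gamma$ has three color classes $A_0,A_1,A_2$, with colors read modulo 3. The class $A_i$ has a node $(\ell,i)$ for each literal $\ell$, and a node $(c,p,i)$ for each clause $c$ and position $p$. Thus $|A_i|=a$. The edges are as follows.

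1. $(\ell,i)$ is joined to $(\bar\ell,i')$ for $i'\ne i$. This gives a 6-cycle for each variable.
2. $(c,p,i)$ is joined to $(c,p+1,i+1)$. This gives three disjoint triangles for each clause.
3. $(c,p,i)$ is joined to $(\overline{c_p},i+1)$ and to $(c_{p+1},i+2)$.

**Definition 4.2:** The graph $G(\varphi,w)$ is obtained from $\Gamma$ in three steps.

1. Make each $A_i$ a clique.
2. Add a clique $Z=Z_0\cup Z_1\cup Z_2$, where each $Z_i$ is a list of $M$ new nodes.
3. Join each $v\in A_i$ to all of $Z\setminus Z_i$ and to the first $h(v)$ nodes of $Z_i$. Here $h(v)=6j+w(\ell)$ if $v$ represents a literal $\ell$ of $x_j$, and $h(v)=6j$ if $v$ belongs to the clause of index $j$.

This graph has $\nu=3M+3a\le27k+15$ nodes. Put $\omega=\nu-3k$. Let $r_j=2+o_j$ for $j\le n$, let $r_j=1$ for $j>n$, and set

$$e_j=2M+a+1+5j+(r_1+\dots+r_j).$$

The $e_j$ increase strictly and do not depend on $w$. Since $\sum_j r_j=a+m$, we have $e_k=\omega-4$.

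**Theorem 4.1:** If $\varphi$ has no solution, then $S(G(\varphi,w))\ge2^{\omega+1}$. Otherwise

$$S(G(\varphi,w))=2^\omega+3\sum_{j=1}^k2^{e_j}+3\min_\sigma\sum_{j=1}^n w(\sigma_j)\,2^{e_j}\;<\;2^{\omega+1},\tag{1}$$

where $\sigma$ ranges over the solutions and $\sigma_j$ is the true literal of $x_j$. From a minimizing $\sigma$, an MTNS triangulation can be built in polynomial time.

**Proof:** Write $G=G(\varphi,w)$.

*Step 1: independent sets.* An independent set of $\Gamma$ has at most three nodes in each 6-cycle and one in each triangle, so at most $3k$ in all. If it has $3k$, it contains all three copies of one literal of each variable. Call these literals true. By rule 3 of Definition 4.1, the set can contain $(c,p,i)$ only if $c_p$ is true and $c_{p+1}$ is false. So the independent sets of size $3k$ are exactly the sets

$$I_\sigma=\{(\sigma_j,i)\}_{j,i}\cup\{(c,p(c),i)\}_{c,i},$$

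where $\sigma$ is a solution. Each $I_\sigma\cap A_i$ has one node of every index.

*Step 2: the central clique.* Consider the single nodes of $Z$ and the edges of $\Gamma$ as connected sets in $G$. Any two of them intersect or are joined by an edge, because

- $Z$ is a clique;
- an edge of $\Gamma$ has ends of two different colors, so each node of $Z$ is adjacent to one of them;
- two edges of $\Gamma$ share a color, and each $A_i$ is a clique.

By F1, every triangulation has a maximal clique $\Omega$ that meets all these sets. The complement of $\Omega$ is independent in $\Gamma$. Thus either $|\Omega|\ge\omega+1$, or the complement is some $I_\sigma$ and $|\Omega|=\omega$. This proves the first assertion.

*Step 3: neighbors.* Fix $\sigma$ and $i$, and list $I_\sigma\cap A_i$ by index as $u_1,\dots,u_k$. We claim that in $\Gamma$:

- (i) $u_j$ has exactly $r_j$ neighbors that are adjacent to none of $u_1,\dots,u_{j-1}$;
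- (ii) $u_j$ has a *private* neighbor, adjacent to no other $u_l$.

For a position $q$ of a clause $c$, call $(c,q-1,i+1)$ and $(c,q,i+2)$ the *pair* of that position. The first is adjacent to $(c_q,i)$ and the second to $(\overline{c_q},i)$. Their only other neighbor in $A_i$ is $(c,q+1,i)$, which is adjacent to both. Different positions have disjoint pairs.

A literal node $u_j$ has two neighbors on its 6-cycle, and one in the pair of each occurrence of $x_j$. These sets are disjoint for different variables, which gives (i) for $j\le n$.

A clause node $(c,p(c),i)$ is adjacent to two false literal nodes and to the pair of position $p(c)-1$. The two literal nodes, and exactly one node of the pair, have a neighbor among $u_1,\dots,u_n$. The other node of the pair is private. This gives (i) and (ii) for $j>n$.

It remains to check (ii) for $j\le n$. If $x_j$ occurs in some clause $c$ at a position $q\ne p(c)-1$, then the neighbor of $u_j$ in that pair is private. If not, no clause node of $I_\sigma$ is adjacent to the 6-cycle of $x_j$, and the neighbors of $u_j$ on that cycle are private.

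*Step 4: candidate triangulations.* Fix $\sigma$, and let $\Omega$ be the complement of $I_\sigma$. For each $i$, choose any ordering $v_1,\dots,v_k$ of $I_\sigma\cap A_i$. Let $B_{ij}$ consist of $v_j$ and all $G$-neighbors of $v_1,\dots,v_j$, with $v_1,\dots,v_{j-1}$ removed. Arrange these sets in a tree with center $\Omega$ and three arms $\Omega,B_{ik},\dots,B_{i1}$.

Every edge of $G$ lies in one of the sets. The node $v_j$ lies exactly in $B_{i1},\dots,B_{ij}$. A node of $\Omega$ that lies in $B_{ij}$ also lies in every set between $B_{ij}$ and the center. So this is a tree decomposition, and completing each set gives a triangulation $H^*$.

No set contains an adjacent one. In one direction this is shown by $v_j$. In the other it is shown by a private neighbor of $v_{j+1}$ or, at the center, by the last node of $Z_i$. The sets are therefore exactly the maximal cliques, and

$$s(H^*)=2^\omega+\sum_{i,j}2^{|B_{ij}|}.\tag{2}$$

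*Step 5: the best ordering.* Let $J=\{v_1,\dots,v_j\}$, and let $\Gamma(J)$ be its set of neighbors in $\Gamma$. Then

$$|B_{ij}|=(a-j+1)+|\Gamma(J)|+2M+\max_{v\in J}h(v).$$

Write $w_j=w(\sigma_j)$ for $j\le n$, and $w_j=0$ otherwise. If $J=\{u_1,\dots,u_j\}$, then (i) gives $|B_{ij}|=e_j+w_j$.

Otherwise let $t>j$ be the largest index in $J$. Then $J$ arises from $\{u_1,\dots,u_j\}$ by replacing at most $t-j$ nodes. The sets counted in (i) are disjoint and $1\le r_l\le6$, so

$$|\Gamma(J)|\ge r_1+\dots+r_j-5(t-j),\qquad \max_{v\in J}h(v)\ge6t\ge6j+w_j+5(t-j).$$

Hence $|B_{ij}|\ge e_j+w_j$. Ordering by index thus minimizes every term of (2), and gives

$$s(H^*)=2^\omega+3\sum_j2^{e_j+w_j}<2^\omega+3\cdot2^{e_k+2}<2^{\omega+1}.$$

Since $2^{e_j+w_j}=2^{e_j}+w_j2^{e_j}$, the best candidate has the value in (1).

*Step 6: no other triangulation is better.* Let $H$ be a triangulation with $s(H)<2^{\omega+1}$. By Step 2, it has a clique $\Omega$ whose complement is some $I_\sigma$. Take an ordering as in F2 that ends with $\Omega$, and use it to define the sets $B_{ij}$.

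We show by induction on $j$ that $B_{ij}$ is a clique of $H$. Every node of $B_{ij}-v_j$ comes after $v_j$. It is also adjacent to $v_j$ in $H$: either it is adjacent in $G$, or $j>1$ and both nodes lie in the clique $B_{i,j-1}$. By F2, $B_{ij}$ is a clique.

So $H$ contains a candidate $H^*$, and $s(H)\ge s(H^*)$ by Theorem 3.1. □

For use with Lemma 3.2, note that every edge of $G(\varphi,w)$ lies in a triangle with a third node in $Z$. Its nodes are covered by the four cliques $Z,A_0,A_1,A_2$. Its edges are covered by $O(k)$ cliques: these four, the edges of $\Gamma$, and each node of $\Gamma$ together with its neighbors in $Z$.

## 5 The Total Number of States Is $FP^{NP}$-Complete

The reductions are from the following problem.

**Instance:** A 3-CNF formula $\psi$ with distinguished variables $y_1,\dots,y_t$.

**Question:** What is the lexicographically largest value of $y_1\cdots y_t$ in a satisfying assignment, if there is one?

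**Theorem 5.1** (Krentel, 1988)**:** This function is $FP^{NP}$-complete. Deciding whether the string ends in 1 is $P^{NP}$-complete, even for satisfiable $\psi$.

Krentel uses general formulas. To make one satisfiable, replace it by $(y_0\wedge\psi)\vee(\bar y_0\wedge\bar y_t)$, with a new first variable $y_0$. The usual conversion to 3-CNF adds only undistinguished variables.

We convert $\psi$ into an instance $\varphi$ of linear size in the standard way.

1. Add a variable $f$. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by $(\ell_1,\ell_2,z)$ and $(\bar z,\ell_3,f)$, with $z$ new.
2. Give each occurrence of a variable its own copy. Force consecutive copies $x,x'$ to be equal by the clause $(x,x,\bar x')$. Every variable now occurs at most four times.
3. Give the highest index to a copy of $f$, and the next highest, in descending order, to copies of $y_1,\dots,y_t$.

The solutions with $f$ false project exactly onto the satisfying assignments of $\psi$, and a satisfying assignment is easily extended to such a solution. Complementing a solution gives another. So $\varphi$ has a solution if and only if $\psi$ is satisfiable.

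For $0\le b\le t$, let $w^b$ give penalty 1 to the literals $f,\bar y_1,\dots,\bar y_b$ of the chosen copies, and penalty 0 to all others.

**Lemma 5.2:**

1. From $S(G(\varphi,w^t))$, one can find in polynomial time the largest string, or that none exists.
2. If $\psi$ is satisfiable, then $S(G(\varphi,w^{t-1}))\le S(G(\varphi,w^t))$, with equality exactly when the largest string ends in 1.

**Proof:** Comparison with $2^{\omega+1}$ decides satisfiability. The numbers $2^{e_j}$ are distinct powers of two. So, for $w^b$, the minimum in (1) is attained with $f$ false and $y_1\cdots y_b$ lexicographically largest. The binary digits of that minimum mark the false variables among $y_1,\dots,y_b$, and the other terms of (1) are known. Both assertions follow. □

**Theorem 5.3:**

1. Computing $S$ is $FP^{NP}$-complete, even for two-layer networks with at most two parents per node. Polynomial time and $N$ questions to an NP oracle always suffice.
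2. Unless $P=NP$, no polynomial-time algorithm computes $S$ on these networks with $O(\log N)$ yes/no questions to any oracle.
3. Under ETH there is a constant $\kappa>0$ with the following property. No algorithm computes $S$ on all two-layer networks in time $O(2^{\kappa N})$ with at most $\kappa N$ yes/no questions to any oracle.

**Proof:** Deciding whether $S$ is at most a given number is in NP, and $1\le S\le2^N$. Binary search therefore needs at most $N$ questions. Hardness follows from Theorem 5.1, Lemma 5.2 and Lemma 3.2.

For assertions 2 and 3, take any 3-CNF formula $\psi$, distinguish all its variables, and build the network. Run the supposed algorithm on every possible sequence of oracle answers, stopping each run at the time limit. Decode each output by Lemma 5.2, and test whether the result satisfies $\psi$. One run has the correct answers, so this decides satisfiability.

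With $O(\log N)$ questions, the whole procedure takes polynomial time. For assertion 3, use the cover by $O(k)$ cliques, so that $N$ is linear in the number of variables and clauses of $\psi$. The procedure takes time $2^{2\kappa N}N^{O(1)}$. For small $\kappa$ this contradicts ETH, by the sparsification lemma (Impagliazzo et al., 2001). □

## 6 Optimum Decomposition Is $P^{NP}$-Complete

The full two-step criterion gives the following problem.

**Instance:** A belief network and an integer $\delta$.

**Question:** Does some MTNS triangulation have delay at most $\delta$?

We turn a comparison of state counts into a gap in delay. Write $F+F'$ for the disjoint union of two graphs, and $F*F'$ for that union with all edges between the two sides added. Let $K_L$ and $P_L$ be the complete graph and the path on $L$ nodes.

**Lemma 6.1:** Let $F_1$ and $F_2$ have $\nu$ nodes each, let $L=2^u+1$ with $u\ge2$, and let

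$$W=(F_1+P_L)*\big((F_2*K_{L-u-2})+K_L\big).$$

1. If $S(F_2)\le S(F_1)$, then $D(W)\le D(F_2)+1$.
2. If $S(F_1)<S(F_2)$, then $D(W)\ge(L-1)/2$.
3. If $S(F_1)\le S(F_2)$, then an MTNS triangulation of $F_1$ yields one of $W$ by completing the right side.

**Proof:** Every triangulation of $W$ completes one of the two sides, since otherwise it has a chordless 4-cycle. (Bodlaender and Möhring (1993) use this observation for treewidth.) By Theorem 3.1, $S$ is additive over disjoint unions and $S(P_L)=4(L-1)=2^{u+2}$. Also $S(F*K_b)=2^bS(F)$.

With the right side complete, the best total is therefore

$$2^{\nu+2L-u-2}\big(S(F_1)+2^{u+2}\big).$$

With the left side complete, it is

$$2^{\nu+L}\big(2^{L-u-2}S(F_2)+2^L\big)=2^{\nu+2L-u-2}\big(S(F_2)+2^{u+2}\big).$$

This proves assertion 3. For assertion 1, complete the left side and use an optimum junction tree for $F_2$, with one more clique for $K_L$.

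For assertion 2, let $H$ be an MTNS triangulation. Its right side is complete. Delete all fill edges within the left side that have an end on $P_L$. The result $H_0$ is still a triangulation of $W$, so $s(H_0)=s(H)$.

Each edge of $P_L$ gives a maximal clique of $H_0$. An inner node of the path lies in just two maximal cliques, so these two are adjacent in every junction tree. Thus $d(H_0)\ge L-1$, and Theorem 3.1 gives $d(H)\ge(L-1)/2$. □

**Theorem 6.2:** The two-step problem is $P^{NP}$-complete. Moreover, there is a constant $\kappa>0$ such that, for every fixed $0<\varepsilon<1/2$, the following hold on two-layer networks.

1. It is $P^{NP}$-hard to distinguish $D\le N^\varepsilon$ from $D\ge\kappa N$.
2. The same distinction is NP-hard when an MTNS triangulation is supplied with the network.
3. It is coNP-hard to distinguish $D\le5$ from $D\ge\kappa N$.

With at most two parents per node, all three hold with $\kappa\sqrt N$ in place of $\kappa N$.

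**Proof:** For membership, compute $S$. Then ask whether some triangulation with $S$ states has a junction tree of the required delay.

Each reduction builds graphs $F_1,F_2$ on $\nu$ nodes, forms $W$, and applies Lemma 3.2. Choose $L=2^u+1$ of polynomial size, at least $(\nu+3)^{1/\varepsilon}$, and large enough that the two cases of the gap are disjoint.

Each $F_i$ below has no isolated nodes, has its nodes covered by at most four cliques, and has its edges covered by $O(\nu)$ cliques. So every edge of $W$ lies in a triangle, and the edges within the sides are covered by $O(L)$ cliques. The nodes of the left side are covered by $L+4$ cliques and those of the right side by five. Unions of one clique from each side cover the remaining edges.

Lemma 3.2 thus gives a network with $N=\Theta(L)$, or one with $N=\Theta(L^2)$ and at most two parents per node. By Lemmas 6.1 and 3.2, its optimum delay satisfies

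$$D\le D(F_2)+3\le\nu+3\le N^\varepsilon\quad\text{if }S(F_2)\le S(F_1),$$

$$D\ge(L-1)/4\quad\text{if }S(F_1)<S(F_2).$$

It remains to choose $F_1$ and $F_2$.

1. Let $\psi$ be satisfiable, and take $F_1=G(\varphi,w^{t-1})$ and $F_2=G(\varphi,w^t)$. By Lemma 5.2, the delay is small exactly when the largest string ends in 1. Now apply Theorem 5.1.

2. Given a formula $\chi$, let $\psi$ be a 3-CNF encoding of $y_1\to\chi$, where $y_1$ is new and $t=1$. Take $F_1$ and $F_2$ as in case 1. The delay is small exactly when $\chi$ is satisfiable.

   Setting $y_1$ false gives a known solution of $\varphi$ with $f$ false. It has penalty zero under $w^0$, so Theorem 4.1 turns it into an MTNS triangulation of $F_1$. Lemma 6.1(3) and the construction in Lemma 3.2 extend this to an MTNS triangulation of the moral graph, in polynomial time.

3. Let $\psi$ be any 3-CNF formula, and take $F_1=G(\varphi,0)$. Let $F_2$ be the union of two cliques of size $\omega$ covering $\nu$ nodes, which is possible because $\omega<\nu\le2\omega$. Then $S(F_2)=2^{\omega+1}$ and $D(F_2)\le2$. By Theorem 4.1, $S(F_2)\le S(F_1)$ exactly when $\psi$ is unsatisfiable, and in that case $D\le5$. □

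The theorem also limits the use of general solvers for the first step.

**Corollary 6.3:** Let $\Pi$ be an NP optimization problem with a polynomially bounded integer objective, such as unweighted MaxSAT, minimum fill-in or treewidth. Suppose each network can be mapped in polynomial time to an instance of $\Pi$ whose every optimal solution yields an MTNS triangulation in polynomial time. Then $P^{NP}=P^{NP[\log]}$.

**Proof:** Find the optimum of the instance of $\Pi$ with $O(\log N)$ questions. Then ask one more NP question: is there a solution of that value, yielding a triangulation $H$, together with a triangulation $H'$ such that $s(H')=s(H)$ and $d(H')\le\delta$? The answer decides the two-step problem. □

Table 1 compares the three criteria. Fill-in and clique size take at most $N^2$ values, so their entries follow from binary search and one further question about delay.

| First criterion | NP questions for the optimum value | Delay problem among the optima |
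|---|---|---|
| Fill-in | $O(\log N)$ | in $P^{NP[\log]}$ |
| Largest clique | $O(\log N)$ | in $P^{NP[\log]}$ |
| Total number of states | $\Theta(N)$ under ETH | $P^{NP}$-complete |

Table 1: The three criteria for binary variables and polynomial-time algorithms

## 7 Conclusions

The NP-hardness of MTNS decomposition can be raised to completeness for $FP^{NP}$, and that of the two-step problem to completeness for $P^{NP}$. Unless $P=NP$, the minimum total number of states cannot be recovered in polynomial time from one treewidth or fill-in value. Under ETH, binary search asks the fewest questions possible up to a constant factor. Minimizing the delay remains NP-hard after the states have been minimized, and edges that cost no states can at most halve it.

Two questions are left open. Our bounds that are linear in $N$ use nodes with many parents, and we do not know whether they hold with two parents per node. We also do not know whether $N^\varepsilon$ can be replaced by a constant in assertions 1 and 2 of Theorem 6.2.
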